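\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\gap}{\gamma_\star}
\newcommand{\hgap}{\hat\gamma_\star}
\newcommand{\pimin}{\pi_\star}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{relax}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Instance-Optimal Confidence Intervals for Reversible Markov Chains\\ from a Single Sample Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Kontorovich and Szepesv\'ari showed that one sample path of a reversible Markov chain yields fully empirical confidence intervals for its stationary probabilities and its spectral gap, and hence for its mixing time. We determine the cost of this task for each individual chain. Intervals of relative width $\eps$ and confidence $1-\delta$ can be computed from a path whose length is of order
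\[
\eps^{-2}\bigl(\tcov+(\thit+\trel)\ln(1/\delta)\bigr),
\]
where $\tcov$, $\thit$ and $\trel$ are the cover, hitting and relaxation times. The procedure knows none of these quantities. Conversely, there is no chain on which any valid procedure improves on this length by more than an absolute constant factor. The bound can be polynomially smaller than the best earlier guarantee, even for point estimation. We also find the minimax rate for estimating the spectral gap, including its logarithmic factor.
\end{abstract}

\section{Introduction}

This paper asks how long one must watch a given Markov chain before the path itself certifies the parameters that govern mixing. Let $X_0,X_1,\dots$ be an ergodic reversible chain on $[d]=\{1,\dots,d\}$, with unknown transition matrix $P$, stationary distribution $\pi$ and absolute spectral gap $\gap$. Put $\pimin=\min_i\pi_i$ and $\trel=1/\gap$. The mixing time $\tmix$ is the first $t$ at which the law of $X_t$ is within $1/4$ of $\pi$ in total variation, from every start. It satisfies \cite[Theorems 12.3 and 12.4]{LPW}
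\begin{equation}\label{eq:tmix}
(\trel-1)\ln2\le\tmix\le\trel\ln(4/\pimin).
\end{equation}
Error bounds in Markov chain Monte Carlo and in learning from dependent data involve these parameters, and can be evaluated only when the parameters are bounded from data. The main theorem of Hsu, Kontorovich and Szepesv\'ari \cite[Theorem 4]{HKS} provides such bounds: simultaneous confidence intervals for $\pi_1,\dots,\pi_d$ and $\gap$, computed from the path alone. We solve the same problem with optimal path length.

\paragraph{Main results.}
Let $\thit$ be the largest expected time to reach one state from another. Let $\tcov$ be the expected time to visit all states from the worst start. Define
\[
T_\delta:=\tcov+(\thit+\trel)\ln(1/\delta).
\]
\begin{enumerate}
\item In Section~\ref{sec:point} we show that a plug-in estimator recovers $\gap$ and every $\pi_i$ to relative error $\eps$ after $O(T_\delta/\eps^2)$ steps (Theorem~\ref{thm:point}). Together with a lower bound (Theorem~\ref{thm:minimax}), this shows that the minimax path length for estimating $\gap$ is $\Theta\bigl(\ln(d/\delta)/(\pimin\gap\eps^2)\bigr)$.
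\item In Section~\ref{sec:emp} we construct fully empirical intervals that reach relative width $\eps$ after $O(T_\delta/\eps^2)$ steps, and a stopping rule with this expected duration (Theorem~\ref{thm:emp}).
\item We then prove that every valid procedure needs $\Omega(T_\delta/\eps^2)$ steps on \emph{every} chain, from every start (Theorem~\ref{thm:instance}).
\end{enumerate}
The best earlier bound scales with $1/(\pimin\gap)$. For lazy simple random walk on a torus with $d$ vertices, and fixed $\delta$, the orders of magnitude compare as follows (see \cite{LPW} for these parameters).
\begin{center}
\begin{tabular}{lccc}
dimension of the torus & 1 & 2 & 3\\ \hline
$1/(\pimin\gap)$ & $d^3$ & $d^2$ & $d^{5/3}$\\
$T_\delta$ & $d^2$ & $d\ln^2d$ & $d\ln d$
\end{tabular}
\end{center}

\paragraph{Related work.}
The point estimator of \cite{HKS} was shown to need at most $\tilde O(1/(\pimin\gap^3\eps^2))$ steps. Levin and Peres \cite{LP} obtained $\tilde O(1/(\pimin\gap\eps^2))$ by subsampling the path; see also the merged paper \cite{HKLPS}. The known lower bounds for $\gap$ concern specially constructed chains. They are $\Omega(d\ln d/\gap+1/\pimin)$ at constant accuracy \cite{HKS}, and $\Omega(d\ln(1/\delta)/(\gap\eps^2))$, due to Wolfer and Kontorovich \cite{WK19}.

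Guarantees for empirical intervals have been weaker. The intervals of \cite{HKS,HKLPS} are additive, and their widths are bounded only as $n\to\infty$. The combined interval for $\gap$ there has width $O(\sqrt{\ln(d/\delta)\ln n/(\pimin\gap n)})$. Our finite-sample bound is smaller by a factor of order at least $\sqrt{\ln n}/\gap$. Wolfer and Kontorovich \cite{WK19,WK24} refined the empirical construction and extended it to non-reversible chains, and Wolfer \cite{W} estimated $\tmix$ through contraction coefficients. In \cite{HKLPS}, a certain stopping rule is conjectured to be optimal up to logarithms. We do not analyze that rule, but give another that is optimal up to constants.

Hitting and multiple-cover times have appeared in the testing and learning of transition matrices \cite{DDG,CDL}. Our main debt is to Ding, Lee and Peres \cite{DLP}. Building on \cite{KKLV}, they characterized $\tcov$ by majorizing measures and proved that visit counts equilibrate within $O(\tcov)$ steps. The visit-count part of Theorem~\ref{thm:point} is a quantitative form of their result. We also borrow their use of separated trees together with Foster's theorem.

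Controlling a sampled Laplacian through effective resistances is the idea of Spielman and Srivastava \cite{SS}. Van Handel \cite{vH} proved dimension-free bounds for Gaussian sums of rank-one matrices. We obtain a dimension-free bound along a Markov path by inserting a multiscale weight into Tropp's matrix supermartingale \cite{Tropp}. Our lower bounds use the classical second-moment method for mixtures.

\section{Preliminaries}

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\one_x$ for the indicator of a state, $\pi(f)$ for the mean of $f$ under $\pi$, and $\preceq$ for the positive semidefinite order. For a metric $\rho$, we put $\rho(x,S)=\min_{y\in S}\rho(x,y)$. A path of length $n\ge1$ is $(X_0,\dots,X_n)$.

\subsection{Setting}
Throughout, $d\ge3$ is known, $P$ is ergodic and reversible, and the initial distribution is arbitrary. The matrix $M_{ij}=\pi_iP_{ij}$ is symmetric. The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>-1$, and $\gap=\min\{1-\lambda_2,1+\lambda_d\}$. Define
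\[
\cD(f)=\frac12\sum_{i,j}M_{ij}(f_i-f_j)^2,\qquad
\cD^+(f)=\frac12\sum_{i,j}M_{ij}(f_i+f_j)^2 .
\]
Then $1-\lambda_2=\min\cD(f)/\Var_\pi f$ and $1+\lambda_d=\min\cD^+(f)/\pi(f^2)$.

The expected commute time between $i$ and $j$ is $r(i,j)=\max_f(f_i-f_j)^2/\cD(f)$. Its maximum $R$ lies in $[\thit,2\thit]$. Since $(f_i-f_j)^2\le2\Var_\pi(f)/\pimin$, we have $R\le2/(\pimin\gap)$. Matthews' bound $\tcov\le(1+\ln d)\thit$ \cite[Chapter 11]{LPW} therefore gives, for $\delta\le1/2$,
\begin{equation}\label{eq:worst}
T_\delta\le C(\thit+\trel)\ln(d/\delta)\le\frac{C\ln(d/\delta)}{\pimin\gap}.
\end{equation}

To treat both ends of the spectrum at once, we record the parity of time. The \emph{lifted chain} $Z_t=(X_t,\,t\bmod2)$ lives on $V=[d]\times\{0,1\}$. Its transition matrix $Q$ is the reversible dilation of $P$ from \cite{WK19,WK24}. It is irreducible and reversible, with stationary distribution $\mu_{(i,a)}=\pi_i/2$ and eigenvalues $\pm\lambda_k$. Hence
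\begin{equation}\label{eq:var}
\gap=\min_{f\text{ nonconstant}}\frac{\cE(f)}{\Var_\mu f},
\qquad \cE(f):=\frac12\sum_{x,y\in V}\mu_xQ_{xy}(f_x-f_y)^2 .
\end{equation}
We write $\kappa(x,y)$ for the commute times of $Z$, and $\Delta$ for their maximum.

\section{Point estimation}\label{sec:point}

\subsection{A lower bound}
The first result concerns the worst case over chains with given lower bounds on $\pimin$ and $\gap$.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $c>0$ with the following property. Let $0<\bar\gamma\le1/4$, $0<\bar\pi\le1/(8d)$, $0<\delta\le1/100$ and $0<\eps\le c$. Suppose that an estimator $\tilde\gamma$ based on a path of length $n$ satisfies $\Pr(|\tilde\gamma/\gap-1|\le\eps)\ge1-\delta$ for every ergodic reversible chain on $[d]$ with $\gap\ge\bar\gamma$ and $\pimin\ge\bar\pi$. Then
\[
n\ge\frac{c\ln(d/\delta)}{\bar\pi\bar\gamma\eps^2}.
\]
\end{theorem}
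The proof is in Appendix~\ref{app:lower}.

\subsection{A plug-in estimator and its accuracy}
We replace each ingredient of \eqref{eq:var} by its average along the path:
\begin{equation}\label{eq:est}
\hat\mu_x=\frac{|\{0\le t<n:Z_t=x\}|}{n},\qquad
\hat\cE(f)=\frac1{2n}\sum_{t=1}^n\bigl(f(Z_t)-f(Z_{t-1})\bigr)^2,\qquad
\hgap=\min_{f\text{ nonconstant}}\frac{\hat\cE(f)}{\Var_{\hat\mu}f}.
\end{equation}
If some $\hat\mu_x$ is zero, set $\hgap=0$. Also put $\hat\pi_i=\hat\mu_{(i,0)}+\hat\mu_{(i,1)}$.

\begin{theorem}\label{thm:point}
There is an absolute constant $C$ with the following property. Let $\eps,\delta\in(0,1/2]$. With probability at least $1-\delta$, for all $n\ge CT_\delta/\eps^2$,
\begin{equation}\label{eq:approx}
|\hat\mu_x-\mu_x|\le\eps\mu_x\ \text{ for all }x\in V,\qquad
|\hat\cE(f)-\cE(f)|\le\eps\,\cE(f)\ \text{ for all }f\in\mathbb R^V .
\end{equation}
\end{theorem}

Since $\Var_\mu f=\min_a\sum_x\mu_x(f_x-a)^2$, the inequalities \eqref{eq:approx} imply
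\begin{equation}\label{eq:conseq}
1-\eps\le\frac{\hat\pi_i}{\pi_i}\le1+\eps\ \text{ for all }i,\qquad
\frac{1-\eps}{1+\eps}\le\frac{\hgap}{\gap}\le\frac{1+\eps}{1-\eps}.
\end{equation}
By \eqref{eq:worst}, Theorem~\ref{thm:minimax} is therefore sharp up to an absolute constant.

The gain over earlier analyses comes from measuring the error of $\hat\cE$ relative to $\cE$. In that normalization, a transition from $x$ to $y$ is a rank-one operator of norm $\kappa(x,y)/2$. The error is thus governed by the geometry of the commute metric, which also governs the cover time. The proof is in Appendix~\ref{app:point}.

\section{Fully empirical confidence intervals}\label{sec:emp}

Theorem~\ref{thm:point} does not yet give an interval, because $T_\delta$ is unknown. Algorithm~\ref{alg} replaces it by two observed quantities: the time the lifted path took to cover $V$, and the resistance diameter of the network it traced. We prove one-sided bounds for these quantities that hold at every path length. They show that a path which is too short is unlikely to look long enough.

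\begin{algorithm}[h]
\caption{Confidence intervals from the observed cover time}\label{alg}
\textbf{Input:} a path $(X_0,\dots,X_n)$ and $\delta\in(0,1/2]$. Below, $K$ is an absolute constant.
\begin{enumerate}
\item Compute $\hat\mu$, $\hat\cE$, $\hgap$ and $\hat\pi$ as in \eqref{eq:est}.
\item If some $\hat\mu_x$ is zero, set $\hat\eta=\infty$. Otherwise set $\ell=\ln(14/\delta)$ and
\[
\tau=\min\bigl\{t:\{Z_0,\dots,Z_t\}=V\bigr\},\qquad
\hat\Delta=\max_{x,y}\max_f\frac{(f_x-f_y)^2}{\hat\cE(f)},\qquad
\hat\eta=K\sqrt{\frac{\tau+\ell\hat\Delta}{n}}.
\]
\item If $\hat\eta>1/2$, return $[0,1]$ for every parameter. Otherwise return
\[
\Bigl[\frac{\hat\pi_i}{1+\hat\eta},\ \frac{\hat\pi_i}{1-\hat\eta}\Bigr]\text{ for }\pi_i,
\qquad
\Bigl[\frac{1-\hat\eta}{1+\hat\eta}\,\hgap,\ \frac{1+\hat\eta}{1-\hat\eta}\,\hgap\Bigr]\text{ for }\gap .
\]
\end{enumerate}
\end{algorithm}

The algorithm needs one pass over the path, and one eigenvalue computation and one pseudoinverse for $2d\times2d$ matrices. Its output gives an interval for $\tmix$ through \eqref{eq:tmix}.

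\begin{theorem}\label{thm:emp}
There are absolute constants $K,C$ such that the following hold for all $\eps,\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] For each $n$, with probability at least $1-\delta$, all intervals returned by Algorithm~\ref{alg} contain their parameters.
\item[(b)] With probability at least $1-\delta$, we have $\hat\eta\le C\sqrt{T_\delta/n}$ for all $n\ge CT_\delta$.
\item[(c)] Let $\nu$ be the first $n$ at which $\hat\eta\le\eps$. Then $\E\nu\le CT_\delta/\eps^2$, and \eqref{eq:conseq} holds at time $\nu$ with probability at least $1-\delta$.
\end{enumerate}
If Step 2 uses instead
\begin{equation}\label{eq:explicit}
\ell=\ln(10d/\delta),\qquad\hat\eta=90\sqrt{\ell\hat\Delta/n},
\end{equation}
then (a)--(c) hold with $(\thit+\trel)\ln(d/\delta)$ in place of $T_\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:emp}. There $K$ is an explicit multiple of the constant in the majorizing measure theorem. The variant \eqref{eq:explicit} avoids that constant. It still attains the minimax rate, and its guarantee has the same order as $T_\delta$ when $\delta\le1/d$.

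We now state the converse. A \emph{procedure} maps a path of length $n$, possibly with independent randomization, to intervals for $\pi_1,\dots,\pi_d$ and $\gap$. It is \emph{$\delta$-valid} if, for every ergodic reversible chain on $[d]$ and every initial distribution, all intervals contain their parameters with probability at least $1-\delta$. An interval $[a,b]$ is \emph{$\eps$-narrow} if $b\le e^\eps a$. When $\hat\eta\le1/2$, the intervals of Algorithm~\ref{alg} are $5\hat\eta$-narrow.

\begin{theorem}\label{thm:instance}
There is an absolute constant $c>0$ with the following property. Let $0<\delta\le1/100$ and $0<\eps\le c$. Fix any ergodic reversible $P$ and any initial distribution. Suppose that, under this law, a $\delta$-valid procedure returns only $\eps$-narrow intervals with probability at least $1/2$. Then $n\ge cT_\delta/\eps^2$, where $T_\delta$ is computed for $P$.
\end{theorem}

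The procedure may even be designed with $P$ in mind. The bound also applies to the expected duration $\E\nu$ of any valid stopping rule with $\eps$-narrow output: truncate the rule at $\lceil2\E\nu\rceil$ and return $[0,1]$ if it has not stopped. So parts (b) and (c) of Theorem~\ref{thm:emp} are optimal on every chain.

Theorem~\ref{thm:instance} concerns the joint task of \cite[Theorem 4]{HKS}. If only $\gap$ is wanted, at fixed accuracy and confidence, the next result and \eqref{eq:worst} show that Algorithm~\ref{alg} loses at most a factor $O(\ln d)$ on any chain.

\begin{proposition}\label{prop:gap}
Consider a $\frac1{100}$-valid interval for $\gap$ alone. If under $P$ it is $(\ln2)$-narrow with probability at least $1/2$ from every starting state, then $n\ge c(\thit+\trel)$.
\end{proposition}

Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Discussion}

On every reversible chain, certifying $\pi$ and $\gap$ at small fixed accuracy and fixed confidence takes time of order $\tcov+\trel$. When $P$ has no negative eigenvalue, $\trel\le R\le2\tcov$, and the answer is the cover time itself.

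Three questions remain. First, the interval for $\tmix$ inherits the factor $\ln(1/\pimin)$ from \eqref{eq:tmix}, and we make no optimality claim for constant-factor estimation of $\tmix$. Second, for $\gap$ alone we locate the cost on an individual chain only within a factor $\ln d$. Third, the electrical arguments need reversibility, and we do not know the analogue of $T_\delta$ for the pseudo-spectral gap.

\appendix

\section{Results used in the proofs}

\paragraph{Networks.}
The following standard facts \cite{LPW,LyP} hold for every finite irreducible reversible chain. We state them in the notation of $Z$.
\begin{itemize}
\item[(N1)] The commute time $\kappa$ is a metric. It equals the effective resistance for the conductances $\mu_xQ_{xy}$, that is, $\kappa(x,y)=\max_f(f_x-f_y)^2/\cE(f)$. Taking $f=\one_x$ shows $1/\mu_x\le\Delta$. For $x\ne y$, the \emph{voltage} $\phi^{xy}(z)=\Pr_z(\text{hit $x$ before $y$})$ satisfies
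\[
\cE(\phi^{xy})=\frac1{\kappa(x,y)},\qquad
\kappa(x,y)(I-Q)\phi^{xy}=\frac{\one_x}{\mu_x}-\frac{\one_y}{\mu_y}.
\]
The expected time to reach $y$ from $x$ is $\kappa(x,y)\mu(\phi^{xy})$.
\item[(N2)] For $A\subseteq V$ there are reduced conductances $\bar c_{xy}\ge0$ such that, for all $g\in\mathbb R^A$,
\[
\min\{\cE(f):f|_A=g\}=\sum_{\{x,y\}\subseteq A}\bar c_{xy}(g_x-g_y)^2 .
\]
The harmonic extension of $g$ attains the minimum. Foster's theorem says that $\sum_{\{x,y\}\subseteq A}\bar c_{xy}\kappa(x,y)=|A|-1$.
\end{itemize}

\paragraph{Majorizing measures.}
For a finite metric space, let
\[
\Gamma(S,\rho)=\min\ \max_{x\in S}\sum_{k\ge0}2^{k/2}\rho(x,A_k),
\]
where the minimum is over sets $A_k\subseteq S$ with $|A_0|=1$ and $|A_k|\le2^{2^k}$. Up to absolute constants, this is Talagrand's functional $\gamma_2$ \cite[Section 1.3]{Tal}.
\begin{itemize}
\item[(M1)] \cite[Theorem 1.9]{DLP} We have $c\,\tcov\le\Gamma([d],\sqrt r)^2\le C\tcov$.
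\item[(M2)] \cite[Theorem 2.1.1]{Tal} If $\xi$ is a centered Gaussian process with $\E(\xi_x-\xi_y)^2=\rho(x,y)^2$, then $\Gamma(S,\rho)\le C_{\rm mm}\E\max_x\xi_x$, for an absolute constant $C_{\rm mm}\ge1$.
\item[(M3)] \cite[Theorem 1.3.1, after shifting the index]{Tal} Put $m_k=2^{2^{k+4}}$. Let $F_0\ge F_1\ge\dots$ be nonnegative functions on the nonempty subsets of $S$, each increasing under inclusion. Suppose that
\[
F_k\Bigl(\bigcup_{l\le m_k}H_l\Bigr)\ge a2^{k/2}+\min_lF_{k+1}(H_l)
\]
whenever $k\ge0$, $a>0$, and the $H_l$ lie in balls of radius $a/16$ around $m_k$ points at mutual distance at least $a$. Then $\Gamma(S,\rho)\le C(F_0(S)+\operatorname{diam}S)$.
\end{itemize}

\paragraph{Covering.}
Start $Z$ at $z$ and give its steps independent unit exponential durations. Let $\xi$ be the Gaussian free field: the centered Gaussian process with $\xi_z=0$ and $\E(\xi_x-\xi_y)^2=\kappa(x,y)$. Stop the walk when it has spent time $\mu_zu$ at $z$, and let $\mu_x\mathcal L_x$ be the time it has then spent at $x$. Zhai \cite[Theorem 3.1]{Zhai}, who also credits Lupu, proves that the vector $(\sqrt{2\mathcal L_x})_x$ is stochastically dominated by $(\max\{\xi_x+\sqrt{2u},0\})_x$. In particular,
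\begin{equation}\label{eq:zhai}
\Pr(\text{the stopped walk has covered }V)\le\Pr\bigl(\min_x\xi_x>-\sqrt{2u}\bigr).
\end{equation}

We also use Ville's inequality: a nonnegative supermartingale that starts at $a$ ever reaches $b$ with probability at most $a/b$.

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{A change of measure}

Fix a reference chain $P$, an initial distribution and a length $n$. Let $N_t(i)=|\{s<t:X_s=i\}|$, and let
\[
G=\{N_n(i)\le2n\pi_i\text{ for all }i\}.
\]
Theorem~\ref{thm:point}, whose proof does not use this appendix, gives $\Pr_P(G)\ge0.99$ for $n\ge n_0:=\lceil CT_{1/100}\rceil$. In Theorems~\ref{thm:minimax} and~\ref{thm:instance} we may assume $n\ge n_0$. Indeed, a procedure can ignore extra observations, so the arguments below bound $\max\{n,n_0\}$ from below. For $\eps\le c$ the resulting bound exceeds $n_0$ (by \eqref{eq:worst} in the case of Theorem~\ref{thm:minimax}), so it applies to $n$.

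\begin{lemma}\label{lem:change}
Let $P^{(0)},\dots,P^{(m)}$ be transition matrices with the same support, and let $\Pr_0,\dots,\Pr_m$ be their path laws. For $k,l\ge1$ put
\[
\chi_{kl}(i)=\sum_jP^{(k)}_{ij}P^{(l)}_{ij}/P^{(0)}_{ij}-1,
\]
where the sum is over the support. Suppose that $\chi_{kl}\le0$ for $k\ne l$, and that $2n\,\pi(\chi_{kk})\le h$ for all $k$. Then every event $E\subseteq G$ determined by $(X_0,\dots,X_n)$ and independent randomization satisfies
\[
{\Pr}_1(E)^2\le e^h\,{\Pr}_0(E),\qquad
\Bigl|\frac1m\sum_{k=1}^m{\Pr}_k(E)-{\Pr}_0(E)\Bigr|\le\sqrt{e^h/m}.
\]
Here $\pi$ and $G$ belong to the reference chain, which need not be $P^{(0)}$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the largest $t\le n$ with $N_t(i)\le2n\pi_i$ for all $i$. Since $N_{t+1}$ is determined by $X_0,\dots,X_t$, this is a stopping time. It equals $n$ on $G$. Let $\Lambda^k_t$ be the likelihood ratio of $\Pr_k$ to $\Pr_0$ after $t$ transitions. Under $\Pr_0$, both $\Lambda^k_t$ and
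\[
\Lambda^k_t\Lambda^l_t\prod_{s<t}\bigl(1+\chi_{kl}(X_s)\bigr)^{-1}
\]
are martingales of mean one. Optional stopping gives $\E_0(\Lambda^k_\sigma)^2\le e^h$, and $\E_0\Lambda^k_\sigma\Lambda^l_\sigma\le1$ for $k\ne l$. So the average of the $\Lambda^k_\sigma$ has mean one and variance at most $e^h/m$. Since $\Pr_k(E)=\E_0[\Lambda^k_\sigma;E]$, both claims follow from Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

As in \cite{HKS}, we hide one slow state. Put $m=d-1$ and $g=2\bar\gamma$. Consider a star with center $d$ and leaves $1,\dots,m$. The center moves to each leaf with probability $2\bar\pi g$. Leaf $k$ moves to the center with probability $g_k\in[g/2,g]$. All remaining probability is on self-loops.

This chain is reversible and holds with probability at least $1/2$, so $\gap=1-\lambda_2$. We have $\pi_k=2\bar\pi\pi_d\,g/g_k$ and $\pi_d\ge2/3$, so $\pimin\ge\bar\pi$. The identity $\cD(f)=\sum_{k\le m}\pi_kg_k(f_k-f_d)^2$ and the test function $\one_k/\pi_k-\one_l/\pi_l$ give, for distinct leaves $k,l$,
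\[
\bar\gamma\le\min_jg_j\le\gap\le\frac{g_k^2+g_l^2}{g_k+g_l}.
\]

Let the reference chain $P=P^{(0)}$ have all $g_k=g$, so its gap is $g$. Let $P^{(k)}$ differ from it only in $g_k=(1-6\eps)g$. For $\eps\le1/12$, the gap of $P^{(k)}$ is at most $(1-2\eps)g$. So $E=G\cap\{|\tilde\gamma/g-1|\le\eps\}$ satisfies $\Pr_0(E)\ge0.98$ and $\Pr_k(E)\le\delta$.

Different alternatives change different rows, so $\chi_{kl}=0$ for $k\ne l$. The $\chi^2$ divergence between the two versions of row $k$ is at most $4g(6\eps)^2$ in either direction, and $\pi_k\le2\bar\pi$ for the reference chain. Lemma~\ref{lem:change} thus applies with $h=Cn\bar\pi\bar\gamma\eps^2$. Its second claim gives $e^h\ge0.94(d-1)$. Its first claim, applied to $P^{(0)}$ and $P^{(1)}$ with their roles exchanged, gives $e^h\ge0.96/\delta$. Hence $h\ge c\ln(d/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:instance}}

Let $E$ be the event that $G$ holds, all intervals are $\eps$-narrow, and all contain the parameters of $P$. Then $\Pr_P(E)\ge0.48$. Call an ergodic reversible chain \emph{far} if one of its $d+1$ parameters differs from that of $P$ by a factor greater than $e^\eps$. By validity, $E$ has probability at most $\delta$ under every far chain.

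For a symmetric matrix $w$, let $P[w]$ be the chain with conductances $M_{ij}e^{w_{ij}}$. It is ergodic and reversible, with the same support as $P$. If $w,w'$ have entries in $[-1,1]$, then for all real $a_i$,
\begin{equation}\label{eq:chi}
\chi^2\bigl(P[w']_{i\cdot}\,\big\|\,P[w]_{i\cdot}\bigr)\le C\sum_jP_{ij}(w'_{ij}-w_{ij}-a_i)^2 .
\end{equation}
Indeed, the left side is $\Var(e^D)/(\E e^D)^2$, where $D=w'_{ij}-w_{ij}$ and $j\sim P[w]_{i\cdot}$. This is at most $e^8\Var D$, and $P[w]_{ij}\le e^2P_{ij}$.

For $u\colon[d]\to[0,1/2]$, let $P[u]$ denote the case $w_{ij}=u_i+u_j$. By \eqref{eq:chi}, the $\pi$-average of the row divergences between $P[u']$ and $P[u]$ is at most $C\cD(u'-u)$. The stationary distribution $\pi[u]$ satisfies
\begin{equation}\label{eq:tilt}
\frac{\pi[u]_i}{\pi_i}=\frac{\sum_jP_{ij}e^{u_i+u_j}}{\sum_{k,j}M_{kj}e^{u_k+u_j}}.
\end{equation}
If $P[w]$ is far, the first claim of Lemma~\ref{lem:change}, with $P^{(0)}=P[w]$ and $P^{(1)}=P$, gives
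\begin{equation}\label{eq:two}
2n\sum_i\pi_i\,\chi^2\bigl(P_{i\cdot}\,\big\|\,P[w]_{i\cdot}\bigr)\ge\ln\frac{0.48^2}{\delta}\ge\frac12\ln\frac1\delta .
\end{equation}
We bound the three terms of $T_\delta$ in turn.

\paragraph{The hitting time.}
We first find $\phi\colon[d]\to[0,1]$ with $\cD(\phi)\le2/R$ such that $\zeta=\phi+P\phi-2\pi(\phi)$ has an entry of absolute value at least $1/3$.

If $\pimin R\le2$, take $\phi=\one_i$ with $\pi_i=\pimin\le1/3$. Then $\cD(\phi)\le\pimin$ and $\zeta_i\ge1/3$. Otherwise take the voltage $\phi^{ij}$ of a pair with $r(i,j)=R$. By (N1),
\[
(P\phi)_i=1-\frac1{\pi_iR}\ge\frac12,\qquad(P\phi)_j=\frac1{\pi_jR}\le\frac12,
\]
so $\zeta_i-\zeta_j\ge1$.

For $u=4\eps\phi$, the logarithm of \eqref{eq:tilt} is $4\eps\zeta_i+O(\eps^2)$, with an absolute implied constant. So $P[u]$ is far when $\eps\le c$. Now \eqref{eq:two} gives
\begin{equation}\label{eq:lbhit}
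\eps^2n\ge cR\ln(1/\delta).
\end{equation}

\paragraph{The relaxation time.}
We show that $\eps^2n\ge c\,\trel\ln(1/\delta)$. By \eqref{eq:lbhit}, we may assume $\trel>10^4R$. Since $\Var_\pi f\le R\cD(f)$, we have $1-\lambda_2\ge1/R$, and so $\gap=1+\lambda_d\le10^{-4}$.

Choose $q$ with $\pi(q^2)=1$ and $\cD^+(q)=\gap$. As $\cD(|q|)\le\cD^+(q)$, any two values of $|q|$ differ by at most $\sqrt{R\gap}\le0.01$. Hence all of them lie in $[0.99,1.01]$.

Let $J=\{(i,j):q_iq_j>0\}$ and $p=\sum_{(i,j)\in J}M_{ij}$. The pairs in $J$ contribute at least $1.96p$ to $\cD^+(q)$, so $p\le\gap$. Also $\gap\le\cD^+(\operatorname{sign}q)=2p$, so their contribution is at least $0.98\gap$.

Multiply the conductances on $J$ by $1-4\eps$, and call the result $M'$. The gap of the new chain is at most
\[
\frac{\frac12\sum_{i,j}M'_{ij}(q_i+q_j)^2}{\sum_{i,j}M'_{ij}q_i^2}
\le\frac{1-3.92\eps}{1-0.01\eps}\,\gap<e^{-\eps}\gap .
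\]
So this chain is far. By \eqref{eq:chi} with $a_i=0$, the left side of \eqref{eq:two} is at most $Cn\eps^2p\le Cn\eps^2\gap$. This proves the claim.

\paragraph{The cover time.}
We build a far chain at random, as a sum of small perturbations at many scales. Each is hidden among many possible locations, and all of them add up at one state.

\emph{Trees.} Use the metric $\sqrt r$ on $[d]$, and $m_k$ from (M3). Define trees recursively. A single state is a tree, with that state as its leaf, of level $\infty$ and value $0$. A tree of finite level $k\ge0$ consists of
\begin{itemize}
\item a scale $a>0$ and states $i_1,\dots,i_{m_k}$ at mutual distance at least $a$;
\item for each $l\le m_k$, a subtree of level greater than $k$, all of whose leaves are within $a/16$ of $i_l$.
\end{itemize}
Its value is $a2^{k/2}$ plus the least value of its subtrees. Let $F_k(H)$ be the supremum of the values of trees of level at least $k$ with all leaves in $H$. This is finite, because $a\le\sqrt R$ and $m_k\le d$ at every branching. By construction the $F_k$ satisfy the hypotheses of (M3). With (M1), this gives
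\begin{equation}\label{eq:tree}
\tcov\le C\bigl(F_0([d])^2+R\bigr).
\end{equation}

\emph{Perturbations at one branching.} Consider a branching with level $k$, scale $a$ and $m=m_k$ states $i_l$. Let $\psi_l(i)$ be the probability that the chain started at $i$ first meets $\{i_1,\dots,i_m\}$ at $i_l$. By (N2),
\[
\sum_l\cD(\psi_l)=2\sum_{l<l'}\bar c_{i_li_{l'}}\le2m/a^2 .
\]
Put $\phi_l=\max\{2\psi_l-1,0\}$. Since $\sum_l\psi_l=1$, the functions $\phi_l$ have disjoint supports. Call $l$ \emph{good} if $\cD(\psi_l)\le8/a^2$ and $\pi(\phi_l>0)\le4/m$. Each condition fails for at most $m/4$ indices, so at least $m/2$ are good. For a good $l$ we have $\cD(\phi_l)\le32/a^2$. Moreover, if $i$ is within $a/16$ of $i_l$, then
\[
1-\psi_l(i)\le\sqrt{r(i,i_l)\cD(\psi_l)}\le1/4,
\]
so $\phi_l(i)\ge1/2$.

\emph{A random far chain.} Put $\beta=c_1/\sqrt n$, with an absolute constant $c_1$ chosen below. Suppose that some tree has value at least $4\eps/\beta$. Start at its root with $u=0$. At a branching of level $k$ and scale $a$, choose a good $l$ uniformly, add $b\phi_l$ to $u$, and enter the $l$th subtree. Here
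\[
b=\min\{\beta a2^{k/2},\ 4\eps-\text{the sum of the earlier coefficients}\}.
\]
When we reach a leaf $i$, the coefficients sum to exactly $4\eps$. The leaf lies in every ball chosen on the way, and the levels increase strictly. Therefore
\[
0\le u\le4\eps,\qquad u_i\ge2\eps,\qquad\pi(u>0)\le\sum_k4/m_k\le0.01 .
\]
The numerator in \eqref{eq:tilt} is at least $e^{2\eps}$. The denominator is at most $\pi(e^{2u})\le1+0.01(e^{8\eps}-1)<e^\eps$. So the final chain $P[u]$ is always far.

\emph{The procedure cannot detect it.} Consider one branching, with current function $u$. Apply Lemma~\ref{lem:change} with $P^{(0)}=P[u]$ and the alternatives $P[u+b\phi_l]$ for good $l$. For $l\ne l'$, the number $\chi_{ll'}(i)$ is a positive multiple of the covariance of $e^{b\phi_l}-1$ and $e^{b\phi_{l'}}-1$ under $P[u]_{i\cdot}$. These functions are nonnegative and their product is zero, so $\chi_{ll'}\le0$. Also
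\[
2n\,\pi(\chi_{ll})\le Cnb^2\cD(\phi_l)\le Cn\beta^22^k\le2^k
\]
if $c_1$ is small enough. So, on average over $l$, this step lowers the probability of $E$ by at most
\[
\sqrt{2e^{2^k}/m_k}\le2^{-6\cdot2^k}.
\]
Each level occurs at most once along a branch. By induction over the tree, the mean probability of $E$ under the final chain is at least $0.48-\sum_k2^{-6\cdot2^k}>0.46$. This is impossible, because that chain is always far and $\delta\le0.01$.

Hence $F_0([d])\le4\eps/\beta\le C\eps\sqrt n$. Now \eqref{eq:tree} and \eqref{eq:lbhit} give $\tcov\le C\eps^2n$. Adding the three bounds proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Let $E$ be the event that the interval is $(\ln2)$-narrow and contains $\gap$. From every start, $\Pr_P(E)\ge0.49$. Under any ergodic reversible chain with gap outside $[\gap/2,2\gap]$, its probability is at most $0.01$.

If $\gap<1/6$, consider the chain with entries $(1-3\gap)P_{ij}+3\gap\pi_j$. Its gap is at least $3\gap$, and it gives each path at least $(1-3\gap)^n$ times its probability under $P$. Thus $(1-3\gap)^n\le1/49$, and $n\ge c\,\trel$. For $\gap\ge1/6$ this bound is trivial.

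It remains to treat $R>10\trel$. Choose $i,j$ with $r(i,j)=R$, ordered so that $\phi=\phi^{ij}$ has $\pi(\phi)\ge1/2$. Add a large weight to $M_{jj}$; this changes only row $j$ of $P$. As the weight tends to infinity, the Rayleigh quotient of $\phi$ tends to $\cD(\phi)/\pi(\phi^2)\le4/R<\gap/2$. It follows that $\Pr_P(E\text{ and the path avoids }j)\le0.01$.

So from every start, $P$ reaches $j$ within $n$ steps with probability at least $0.48$. The expected time to reach $j$ from $i$ is then at most $3n$. By (N1) it equals $R\pi(\phi)\ge R/2$. \qed

\section{Proof of Theorem~\ref{thm:point}}\label{app:point}

For $\ell\ge2$, define
\[
B_\ell=\min\ \max_{x\in V}\sum_{j\ge0}\sqrt{2^j\ell\,\kappa(x,S_j)} .
\]
The minimum is over sequences $S_0\subseteq S_1\subseteq\dots$ that eventually equal $V$, with $|S_0|=1$ and $\ln|S_j|\le2^j\ell$. The theorem follows from the next two statements, with $\ell=\ln(8/\delta)$.

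\begin{lemma}\label{lem:geometry}
We have $\Delta\le12R+8\trel$ and
\[
B_\ell\le\sqrt{\ell\Delta}+4\Gamma([d],\sqrt r)\le\sqrt{\ell\Delta}+4\Gamma(V,\sqrt\kappa).
\]
Hence, by (M1), $B_\ell^2+\ell\Delta\le C(\tcov+\ell(\thit+\trel))$.
\end{lemma}

\begin{proposition}\label{prop:core}
Let $\ell\ge2$, $\eps\in(0,1/2]$ and $s=(40B_\ell/\eps)^2$. With probability at least $1-8e^{-\ell}$, the inequalities \eqref{eq:approx} hold for all $n\ge s$.
\end{proposition}

\subsection{The geometry of the lifted chain}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Write a function on $V$ as $f(i,a)=p_i+(-1)^aq_i$. Expanding the squares gives
\begin{equation}\label{eq:split}
\cE(f)=\cD(p)+\cD^+(q).
\end{equation}
Taking $q=0$ shows $\kappa((i,a),(j,b))\ge r(i,j)$. Projecting the sets $A_k$ onto $[d]$ then gives $\Gamma([d],\sqrt r)\le\Gamma(V,\sqrt\kappa)$.

For $i\ne j$, apply (N2) to $A=\{i,j\}\times\{0,1\}$, with $g$ equal to $1$ over $i$ and $0$ over $j$. By \eqref{eq:split}, the minimum energy is $1/r(i,j)$. It is also a sum of four reduced conductances, so one of them is at least $1/(4r(i,j))$. Since $\kappa(x,y)\le1/\bar c_{xy}$, and flipping all parities preserves $\kappa$,
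\begin{equation}\label{eq:lift}
\min_b\kappa((i,a),(j,b))\le4r(i,j)\qquad\text{for each }a .
\end{equation}
Next, $\cD(|q|)\le\cD^+(q)$ and $\min_jq_j^2\le\pi(q^2)\le\trel\cD^+(q)$. Hence $|q_i|\le(\sqrt R+\sqrt{\trel})\sqrt{\cD^+(q)}$. Since $f(i,0)-f(i,1)=2q_i$, we obtain $\kappa((i,0),(i,1))\le8(R+\trel)$. With \eqref{eq:lift} and the triangle inequality, this bounds $\Delta$.

Finally, let $(A_k)$ attain $\Gamma([d],\sqrt r)$, and choose $j_0\ge0$ with $2^{j_0+1}\le\ell<2^{j_0+2}$. For $j\ge1$, put $S_j=(A_0\cup\dots\cup A_{j+j_0})\times\{0,1\}$. Let $S_0$ consist of one point of $S_1$. For $j\ge1$ we have $\ln|S_j|\le\ln4+2^{j+j_0}\ln2\le2^j\ell$. For $x=(i,a)$, the term $j=0$ in the sum defining $B_\ell$ is at most $\sqrt{\ell\Delta}$. By \eqref{eq:lift}, each later term is at most $4\cdot2^{(j+j_0)/2}\sqrt{r(i,A_{j+j_0})}$.
\end{proof}

The rest of this appendix proves Proposition~\ref{prop:core}. Fix sets $S_j$ attaining $B=B_\ell$, and let $x_j$ denote a point of $S_j$ nearest to $x$. Note that $\sum_{j\ge0}e^{-2^j\ell}\le2e^{-\ell}$.

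\subsection{Accuracy of $\hat\mu$}

Put $L_n(x)=n\hat\mu_x/\mu_x$ and $L_n^*=\max_xL_n(x)$. Fix $x\ne y$, and write $\kappa=\kappa(x,y)$ and $g=\kappa\phi^{xy}$. By (N1),
\[
\Xi_n:=\sum_{t=1}^n\bigl(g(Z_t)-(Qg)(Z_{t-1})\bigr)=g(Z_n)-g(Z_0)+L_n(x)-L_n(y).
\]
This is a martingale with increments bounded by $\kappa$. Its predictable quadratic variation satisfies
\[
\langle\Xi\rangle_n\le\sum_{z,z'}L_n(z)\mu_zQ_{zz'}(g_z-g_{z'})^2\le2\kappa L_n^* .
\]
Since $e^v\le1+v+v^2$ for $|v|\le1$, the processes $\exp(\pm\lambda\Xi_n-\lambda^2\langle\Xi\rangle_n)$ are supermartingales when $0<\lambda\le1/\kappa$. For $u\ge1$, take $\lambda=\min\{1/\kappa,\sqrt{u/(\kappa s)}\}$. By Ville's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:incr}
|L_n(x)-L_n(y)|\le\sqrt{u\kappa/s}\,(2L_n^*+s)+2u\kappa\qquad\text{for all }n .
\end{equation}

Apply this with $u=u_j:=2^{j+2}\ell$ to every pair in $S_j\times S_{j+1}$, for every $j$. There are at most $e^{3\cdot2^j\ell}$ pairs at level $j$, so the total failure probability is at most $4e^{-\ell}$. Put $\theta=\eps/10\le1/20$. For every $x$,
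\[
\sum_j\sqrt{u_j\kappa(x_j,x_{j+1})}\le4B=\theta\sqrt s .
\]
Summing \eqref{eq:incr} along $x_0,x_1,\dots$ gives
\[
|L_n(x)-L_n(x_0)|\le\theta(2L_n^*+s)+2\theta^2s .
\]
The point $x_0$ does not depend on $x$, and $\sum_x\mu_xL_n(x)=n$. So for $n\ge s$, the quantity $\omega=\max_x|L_n(x)/n-1|$ satisfies $\omega\le2\theta(3+2\omega)+4\theta^2$. This yields
\begin{equation}\label{eq:omega}
\omega\le8\theta=0.8\,\eps .
\end{equation}

\subsection{Accuracy of $\hat\cE$}

Let $\cH$ be $\mathbb R^V$ modulo constants, with squared norm $\cE$. Let $v_{xy}\in\cH$ represent the functional $f\mapsto f_x-f_y$, so that $\|v_{xy}\|^2=\kappa(x,y)$. Define the rank-one operators
\[
Y_t=\tfrac12\,v_{Z_{t-1}Z_t}\otimes v_{Z_{t-1}Z_t},
\]
and let $\bar Y_t=\E[Y_t\mid Z_0,\dots,Z_{t-1}]$. The quadratic form of $\sum_{t\le n}Y_t$ is $n\hat\cE$. That of $\sum_{t\le n}\bar Y_t$ is $\frac12\sum_{x,y}L_n(x)\mu_xQ_{xy}(f_x-f_y)^2$. Therefore
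\begin{equation}\label{eq:comp}
(1-\omega)nI\preceq\sum_{t\le n}\bar Y_t\preceq(1+\omega)nI .
\end{equation}

The usual matrix Chernoff bound would now cost a factor $\ln d$. We avoid it by weighting each scale separately. Let $\cH_j=\operatorname{span}\{v_{xy}:x,y\in S_j\}$. These spaces increase from $\{0\}$ to $\cH$. Let $\Pi_j$ be the orthogonal projection onto $\cH_{j+1}\cap\cH_j^\perp$, and define the positive definite operator
\[
\Theta=\sum_{j\ge0}3\cdot2^j\ell\,\Pi_j .
\]
It has two properties:
\begin{equation}\label{eq:theta}
\tr e^{-\Theta}\le2e^{-\ell},\qquad\langle v_{xy},\Theta v_{xy}\rangle\le12B^2\quad\text{for all }x,y .
\end{equation}
The first holds because $\Pi_j$ has rank at most $|S_{j+1}|\le e^{2^{j+1}\ell}$. For the second, write $v_{xy}=v_{xx_j}+v_{x_jy_j}+v_{y_jy}$. The projection $\Pi_j$ annihilates the middle term, so $\|\Pi_jv_{xy}\|^2\le2\kappa(x,S_j)+2\kappa(y,S_j)$. Now use $\sum_j2^j\ell\,\kappa(x,S_j)\le B^2$, and the same bound for $y$.

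Put $U_t=\Theta^{1/2}Y_t\Theta^{1/2}/(6B^2)$, and define $\bar U_t$ from $\bar Y_t$ in the same way. By \eqref{eq:theta}, $0\preceq U_t\preceq I$, so $e^{\lambda U_t}\preceq I+(e^\lambda-1)U_t$. For $|\lambda|\le1$, operator monotonicity of the logarithm gives
\[
\ln\E[e^{\lambda U_t}\mid Z_0,\dots,Z_{t-1}]\preceq(e^\lambda-1)\bar U_t\preceq(\lambda+\lambda^2)\bar U_t .
\]
Lieb's concavity theorem implies $\E\tr\exp(H+A)\le\tr\exp(H+\ln\E e^A)$ for fixed symmetric $H$ and random symmetric $A$; see \cite{Tropp}. Since $\tr\exp$ is monotone, it follows that
\[
\Phi_n=\tr\exp\Bigl(-\Theta+\lambda\sum_{t\le n}U_t-(\lambda+\lambda^2)\sum_{t\le n}\bar U_t\Bigr)
\]
is a supermartingale. By \eqref{eq:theta} and Ville's inequality, $\Phi_n<1$ for all $n$ with probability at least $1-2e^{-\ell}$. On this event the exponent is negative definite. Conjugating it by $\Theta^{-1/2}$ gives
\[
\lambda\sum_{t\le n}(Y_t-\bar Y_t)\preceq\lambda^2\sum_{t\le n}\bar Y_t+6B^2I .
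\]

Use this with $\lambda=\eps/20$ and with $\lambda=-\eps/20$. For $n\ge s$, \eqref{eq:omega} and \eqref{eq:comp} give
\[
\Bigl\|\frac1n\sum_{t\le n}Y_t-I\Bigr\|\le\omega+\frac{\eps}{20}(1+\omega)+\frac{120B^2}{\eps s}\le(0.8+0.07+0.075)\,\eps<\eps .
\]
This is the second half of \eqref{eq:approx}, and \eqref{eq:omega} is the first. The total failure probability is at most $8e^{-\ell}$. \qed

\section{Proof of Theorem~\ref{thm:emp}}\label{app:emp}

Condition on the starting state $z=Z_0$. We show that, with high probability, $\hat\eta\ge40B_\ell/\sqrt n$ whenever the algorithm returns nontrivial intervals.

\subsection{A one-sided bound at all path lengths}

\begin{lemma}\label{lem:oneside}
Let $F\colon V^2\to[0,\Delta]$ satisfy $\sum_{x,y}\mu_xQ_{xy}F(x,y)=1$. With probability at least $1-2e^{-\ell}$,
\[
\Sigma_n:=\sum_{t=1}^nF(Z_{t-1},Z_t)\le\tfrac52(n+\ell\Delta)\qquad\text{for all }n .
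\]
\end{lemma}

\begin{proof}
Let $f_x=\sum_yQ_{xy}F(x,y)$, so that $\mu(f)=1$. Define
\[
\psi=1+\frac1\Delta\sum_{x\ne y}\mu_xf_x\,\mu_y\,\kappa(x,y)\,\phi^{xy}.
\]
Then $1\le\psi\le2$, and (N1) gives $(I-Q)\psi=(f-1)/\Delta$. Since $(3/2)^{F/\Delta}\le1+F/(2\Delta)$,
\[
\sum_yQ_{xy}\,\psi_y\,(3/2)^{F(x,y)/\Delta}\le(Q\psi)_x+\frac{f_x}\Delta=\psi_x+\frac1\Delta\le e^{1/\Delta}\psi_x .
\]
So $\psi(Z_n)(3/2)^{\Sigma_n/\Delta}e^{-n/\Delta}$ is a supermartingale with initial value at most $2$. Apply Ville's inequality at height $e^\ell$, and use $\ln(3/2)\ge2/5$.
\end{proof}

\subsection{An empirical bound on $\Delta$}

Let $\phi$ be the voltage of a pair with commute time $\Delta$. Apply Lemma~\ref{lem:oneside} to $F(x,y)=\frac\Delta2(\phi_x-\phi_y)^2$. With probability at least $1-2e^{-\ell}$, at every $n$ for which $\hat\Delta$ is defined,
\[
\frac1{\hat\Delta}\le\hat\cE(\phi)\le\frac52\Bigl(\frac1\Delta+\frac\ell n\Bigr).
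\]
We will take $K\ge90$. Then in both versions of the algorithm, $\hat\eta\le1/2$ implies $\ell/n\le1/(5\hat\Delta)$. Rearranging gives, for all $n$,
\begin{equation}\label{eq:delta}
\hat\eta\le1/2\quad\Longrightarrow\quad\Delta\le5\hat\Delta .
\end{equation}

\subsection{An empirical bound on $B_\ell$}

Let $\xi$ be the Gaussian free field in \eqref{eq:zhai}, and let $W=\E\max_x\xi_x$. We claim that, with probability at least $1-4e^{-\ell}$,
\begin{equation}\label{eq:W}
W^2\le56(\tau+\ell\Delta).
\end{equation}
We may assume $W^2>8\ell\Delta$. Let $N$ be the number of visits to $z$ before step $\tau$, and let $D$ be the sum of their exponential durations. We use three estimates.
\begin{itemize}
\item Take $u=W^2/8$ in \eqref{eq:zhai}. By symmetry and Gaussian concentration, the right side is $\Pr(\max_x\xi_x<W/2)\le e^{-W^2/(8\Delta)}\le e^{-\ell}$. So $D\ge\mu_zW^2/8$, except with probability $e^{-\ell}$.
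\item Given the discrete path, $\E e^{D/2}=2^N$. So $D\le2N+2\ell$, except with probability $e^{-\ell}$.
\item Lemma~\ref{lem:oneside} with $F(x,y)=\one_z(x)/\mu_z$ gives $N\le\frac52\mu_z(\tau+\ell\Delta)$, except with probability $2e^{-\ell}$.
\end{itemize}
Since $1/\mu_z\le\Delta$, these give $W^2/8\le5(\tau+\ell\Delta)+2\ell\Delta$, which proves \eqref{eq:W}.

By Lemma~\ref{lem:geometry} and (M2), $B_\ell^2\le2\ell\Delta+32C_{\rm mm}^2W^2$. If \eqref{eq:delta} and \eqref{eq:W} hold and $\hat\eta\le1/2$, then $B_\ell^2\le10^4C_{\rm mm}^2(\tau+\ell\hat\Delta)$. Set $K=4000\,C_{\rm mm}$. With probability at least $1-6e^{-\ell}$, for all $n$,
\begin{equation}\label{eq:cert}
\hat\eta\le1/2\quad\Longrightarrow\quad40B_\ell/\sqrt n\le\hat\eta .
\end{equation}
For the variant \eqref{eq:explicit}, the choice $S_1=V$ is allowed, so $B_\ell^2\le\ell\Delta$. Since $40\sqrt5<90$, \eqref{eq:cert} then follows from \eqref{eq:delta} alone.

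\subsection{Coverage, width and stopping time}

In both versions, $\ell\ge2$ and $14e^{-\ell}\le\delta$.

\emph{Part (a).} Fix $n$, and let $\eta=40B_\ell/\sqrt n$, a deterministic number. Work on the event \eqref{eq:cert}. If $\eta>1/2$, the algorithm returns $[0,1]$ for every parameter. If $\eta\le1/2$, Proposition~\ref{prop:core} gives \eqref{eq:conseq} with $\eps=\eta$, except with probability $8e^{-\ell}$. Any nontrivial output has $\hat\eta\ge\eta$, so its intervals contain their parameters.

\emph{Part (b).} For $\ell'\ge\ell$, apply Proposition~\ref{prop:core} with $\ell'$ and accuracy $1/2$, so that $s=6400B_{\ell'}^2$. Except with probability $8e^{-\ell'}$, for all $n\ge s$ the vector $\hat\mu$ is positive, $\tau\le s$ and $\hat\Delta\le2\Delta$. Put $T'=\tcov+\ell'(\thit+\trel)$. By Lemma~\ref{lem:geometry}, on this event
\begin{equation}\label{eq:width}
\hat\eta\le C\sqrt{T'/n}\qquad\text{for all }n\ge CT' .
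\end{equation}
Take $\ell'=\ell$. For the variant \eqref{eq:explicit}, also use \eqref{eq:worst}.

\emph{Part (c).} By \eqref{eq:width}, $\Pr(\nu>CT'/\eps^2)\le8e^{-\ell'}$ for every $\ell'\ge\ell$. Integrating over $\ell'$ gives the bound on $\E\nu$. On the event \eqref{eq:cert}, we have $\nu\ge(40B_\ell/\eps)^2$. Except with probability $8e^{-\ell}$, Proposition~\ref{prop:core} gives \eqref{eq:conseq} simultaneously at all such times, and in particular at time $\nu$. \qed

\end{document}
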